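\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathsf X}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\M}{\mathfrak M}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{How Many Restart Laws Does It Take\\ to Markovize a Low-Rank Score?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned transition score must be made nonnegative before it can drive a Markov
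chain. Clipping and renormalizing does this at the cost of a factor two in $L^1$,
but it destroys any low-rank factorization of the score. We observe that clipping is
a Doeblin anchor with a separate restart law for each state, and we ask how many
restart laws are really needed. Let a signed kernel have rank $r$ and negative mass
at most $\delta$ in each row. With one restart law, the worst-case anchor strength
required is $\delta^{2/r}$ up to universal constants, and no repair of bounded rank
improves this exponent. To reach strength $O(\delta)$, it suffices to use
$\delta^{-(\sqrt r-1)/2-o(1)}$ restart laws. This exponent is exact whenever $r$ is a
perfect square and is within $1/2$ of optimal for every $r$. More generally, every
score of rank $r$ has a repair of rank $\eta^{-(\sqrt r-1)/2-o(1)}$ that keeps the
factor-two guarantee in every row, up to an additive error $\eta$. The bound does not
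depend on the state space or on a design law. Repairs of arbitrary form can reduce
the exponent by at most a factor of about two.
\end{abstract}

\section{Introduction}

A transition model that will be iterated has to be a Markov kernel, and it should be
stored in a form that makes iteration cheap. The usual such form is a factorization
$g(y\mid x)=\langle\phi(x),\psi(y)\rangle$ with $r$ features, whose multistep laws
are found from the powers of an $r\times r$ matrix. Spectral estimators and bilinear
contrastive networks produce scores of this form. Nothing, however, forces the inner
product to be nonnegative.

\citet{xu2026} builds a method for learning transition kernels from two operations.
The \emph{Doeblin anchor} replaces a kernel $K$ by $(1-\eps)K+\eps\nu$, where $\nu$ is
a fixed restart law. It is applied before training and inverted afterwards, which
can leave a signed score $g$ with rows $g_x=g(\cdot\mid x)$. \emph{Markovization}
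then replaces $g_x$ by $\M g_x=g_x^+/\int g_x^+$, and it satisfies
\begin{equation}\label{eq:clip}
  \norm{\M g_x-k}_1\le 2\norm{g_x-k}_1
  \qquad\text{for every state $x$ and every density $k$.}
\end{equation}
Anchoring never increases the rank of a kernel. Markovization can turn rank three
into infinite rank.

The two operations are nevertheless of one kind. If $g_x$ integrates to one and has
negative mass $\delta_x>0$, then
\[
  \M g_x=(1-\eps_x)\,g_x+\eps_x\,\frac{g_x^-}{\delta_x},
  \qquad \eps_x=\frac{\delta_x}{1+\delta_x}.
\]
So Markovization is an anchor of the smallest possible strength that uses a new
restart law at every state. If the states shared $M$ restart laws, the repaired
kernel would have rank at most $r+M$. This leads to the question of the title: how
large must $M$ be before the anchor can be about as weak as clipping?

For negative mass $\delta$, the answer is summarized by the following two regimes.
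\[
\begin{array}{ccc}
  \text{one restart law} &\longleftrightarrow& \text{strength of order }\delta^{2/r},\\[3pt]
  \delta^{-(\sqrt r-1)/2+o(1)}\text{ restart laws} &\longleftrightarrow&
  \text{strength of order }\delta .
\end{array}
\]
The second line is exact for square $r$. Approximating the set of rows by a polytope
would use $\delta^{-(r-2)/2}$ laws, so the true exponent is quadratically smaller
than the dimension suggests. The saving comes from the fact that a nearly nonnegative
matrix can be negative only near the bottom of its range.

The results are as follows.
\begin{itemize}[leftmargin=2em]
\item \textbf{Repair without rank increase.}
A single anchor of strength $C\delta^{2/r}$ always restores validity, with $C$
universal. In the worst case every valid kernel of bounded rank is at a distance of
this order in $\delta$ (Theorem~\ref{thm:one}).

\item \textbf{Low-rank Markovization.}
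Every score of rank $r$ can be repaired with $\eta^{-(\sqrt r-1)/2-o(1)}$ restart
laws so that \eqref{eq:clip} holds up to an additive error $\eta$
(Theorem~\ref{thm:many}). No sign condition, boundedness, or smoothness is assumed.

\item \textbf{Sharpness.}
A de-anchored complex quadratic kernel of rank $d^2$ needs order $\delta^{-(d-1)/2}$
restart laws. Any other repair of comparable accuracy needs rank of order at least
$\delta^{-d/4}$ (Theorem~\ref{thm:lower}).

\item \textbf{Dynamical consequences.}
The finite-horizon guarantees of \citet{xu2026} hold for a kernel of controlled rank.
Approximately low-rank kernels can be polynomially farther from valid low-rank
kernels than from signed ones (Section~\ref{sec:dynamics}).
\end{itemize}

\section{Related Work}

The question touches four subjects: low-rank transition models, nonnegativity
corrections, approximation by polytopes, and rectangles in low-rank matrices.

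\paragraph{Low-rank transition models.}
Linear and low-rank Markov decision processes factor the transition law through
signed features \citep{jin2020,agarwal2020}, and \citet{zhang2022} learn the factors
contrastively. The misspecified model of \citet{jin2020} asks only that the true
kernel be close to a signed kernel of low rank. Spectral estimators are commonly
made valid by clipping and renormalizing \citep{stojanovic2023}, as in
\citet{xu2026}.

\paragraph{Nonnegativity corrections.}
Alternating projections search for a low-rank matrix with nonnegative entries near a
given matrix \citep{song2020,budzinskiy2023}. \citet{wu2026} develop such corrections
for kinetic simulations and report the resulting growth of the rank. These works
concern algorithms and their convergence. We bound the worst-case size of the best
correction.

\paragraph{Approximation by polytopes.}
A convex body in $\mathbb R^m$ can be approximated within $t$ by a polytope with
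$O(t^{-(m-1)/2})$ vertices \citep{bronshtein1975}. The upper bound for one restart
law is a short deduction from the affine-invariant version of \citet{naszodi2020}.

\paragraph{Rectangles in low-rank matrices.}
The square root of the rank appears in the bound of \citet{lovett2016} for the
log-rank problem and in its proof by random hyperplanes \citep{rothvoss2014}. The
closest result is due to \citet{hunter2024}. They show that a nonnegative matrix of
rank $r$, with no entries in $(0,1)$ and mean entry $\epsilon\le1/2$, has a zero
submatrix of relative size $2^{-O(\log r+\sqrt{\epsilon r})}$. Our problem requires
covering every negative entry of a signed matrix, with almost no overlap and with no
gap between values. Our constants depend on $r$, so neither result implies the other.

\paragraph{Summary of positioning.}
We know of no earlier determination of the rank cost of Markovization. Several of the
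tools are borrowed. The random reweighting in the upper bound is in the spirit of
\citet{rothvoss2014} and of stochastic localization \citep{eldan2013}. Its
second-order expansion resembles the one that links hypercontractivity to maximal
correlation \citep{ahlswede1976}. The lower bounds combine a spectral argument in the
style of \citet{forster2002} with the smoothing of a Radon transform
\citep{oberlin1982}. The main new step is a reweighting that nearly preserves the
negative entries while decreasing an $L^q$ norm, throughout the optimal range of $q$.

\section{Setup}

\subsection{Scores, rank, and defect}

Let $\X$ be a standard Borel space with a probability measure $\lambda$. A
\emph{score} is a jointly measurable real function $g(y\mid x)$ whose rows
$g_x=g(\cdot\mid x)$ belong to $L^1(\lambda)$. Its \emph{rank} is the dimension of
the span of its rows. Inequalities between scores are required for every $x$ and
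$\lambda$-almost every $y$. We write $\norm{\cdot}_p$ for norms in $L^p(\lambda)$,
$\norm{\cdot}_{p,\lambda\lambda}$ for norms in $L^p(\lambda\otimes\lambda)$, and
$(a\otimes b)(x,y)=a(x)b(y)$.

A score is \emph{normalized} if every row integrates to one. Its \emph{defect} is
then $\sup_x\norm{g_x^-}_1$. A \emph{transition density} is a normalized score of
defect zero. For $r\ge2$ and $0<\delta\le1$, let $\G_r(\delta)$ be the class of
normalized scores of rank at most $r$ and defect at most $\delta$, over all spaces
$(\X,\lambda)$. For $g\in\G_r(\delta)$, clipping moves each row by at most $2\delta$
in $L^1$.

\subsection{Anchors with several restart laws}

\begin{definition}[Repair with $M$ restart laws]
An \emph{$M$-law repair} of a normalized score $g$ is a transition density
\[
  \widehat k_x=(1-\eps(x))\,g_x+\eps(x)\sum_{i=1}^M w_i(x)\,\nu_i ,
\]
where the $\nu_i$ are probability densities, $\eps(x)\in[0,1]$, $w(x)$ is a
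probability vector, and $\eps$ and $w$ are measurable. Its \emph{strength} is
$\sup_x\eps(x)$.
\end{definition}

If $g\in\G_r(\delta)$, the repair has rank at most $r+M$ and
$\norm{\widehat k_x-g_x}_1\le(2+2\delta)\eps(x)$. For $\Lambda>1$, let
$M_r(\delta,\Lambda)$ be the least $M$ such that every $g\in\G_r(\delta)$ has an
$M$-law repair of strength at most $\Lambda\delta$.

\section{Repair with One Restart Law}

\begin{theorem}[Repair without rank increase]\label{thm:one}
There is a universal constant $C_*$ such that the following hold for all $r\ge2$ and
$0<\delta\le1$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textbf{Upper bound.} For every $g\in\G_r(\delta)$ there are a density $\nu$
and a number $\eps\le\min\{1,C_*\delta^{2/r}\}$ such that $(1-\eps)g+\eps\nu$ is a
transition density. It has rank at most $r$.
\item \textbf{Lower bound.} There is $g\in\G_r(\delta)$ all of whose one-law repairs
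have strength at least $\delta^{2/r}/3$. Moreover, every transition density $k$ of
rank at most $N$ satisfies
\[
  \norm{k-g}_{1,\lambda\lambda}\ge\frac{\delta^{2/r}}{256\,(N+r)} .
\]
\end{enumerate}
\end{theorem}
\noindent See Appendix~\ref{app:one} for the proof.

Thus the ordinary Doeblin anchor has the best dependence on $\delta$ among all
repairs of bounded rank. It is also a poor substitute for clipping when $r$ is large:
the defect must be exponentially small in $r$ before a weak anchor is guaranteed to
exist.

\section{Repair with Several Restart Laws}

\subsection{Low-rank Markovization}

The main theorem majorizes the negative part of a score by a short sum of nonnegative
products, with almost no wasted mass in any row.

\begin{theorem}[Low-rank Markovization]\label{thm:many}
Let $r\ge2$, $\alpha>(\sqrt r-1)/2$, and $0<\theta\le1$. There is
$C=C(r,\alpha,\theta)$ such that the following hold for every score $g$ of rank at
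most $r$ and every $0<\eta\le1/2$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textbf{Majorization.} There are $1\le M\le C\eta^{-\alpha}$ densities $\nu_i$
and measurable functions $c_i\ge0$ such that $u_x=\sum_{i\le M}c_i(x)\nu_i$ satisfies
\[
  u_x\ge g_x^-,\qquad
  \norm{u_x}_1\le(1+\theta)\norm{g_x^-}_1+\eta\norm{g_x}_1
  \qquad\text{for every }x .
\]
\item \textbf{Reconstruction.} Put $\widehat k_x=(g_x+u_x)/\int(g_x+u_x)\dd\lambda$,
and $\widehat k_x=\nu_1$ if the denominator vanishes. Then $\widehat k$ is a
transition density of rank at most $r+M$, and
\[
  \norm{\widehat k_x-k}_1\le2\norm{g_x-k}_1+4\eta
  \qquad\text{for every $x$ and every density $k$.}
\]
\end{enumerate}
\end{theorem}
\noindent The proof occupies Appendix~\ref{app:many}.

\begin{remark}[Origin of the exponent]
The proof multiplies rows and columns by random weights whose product has mean one at
the zeros of a nonnegative matrix. To second order, the $q$th moment of that product
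changes by a positive multiple of $\sum_i\{(q-1)\sigma_i-q\sigma_i^2\}$, where the
$\sigma_i$ are normalized singular values. The top one is $1$ and contributes $-1$.
Each of the other $r-1$ contributes at most $(q-1)^2/(4q)$. The total is therefore
negative whenever $1/(q-1)>(\sqrt r-1)/2$, and $1/(q-1)$ becomes the exponent of $M$.
\end{remark}

\subsection{Sharpness}

\begin{theorem}[Lower bounds]\label{thm:lower}
For every integer $d\ge2$ there is $c=c(d)>0$ such that, for every $0<\delta\le1$,
some $g\in\G_{d^2}(\delta)$ has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textbf{Restart laws.} Every $M$-law repair of $g$ has strength at least
$c\sqrt\delta\,M^{-1/(d-1)}$.
\item \textbf{Arbitrary repairs.} Every transition density $k$ of rank at most $N$
satisfies $\norm{k-g}_{1,\lambda\lambda}\ge c\sqrt\delta\,N^{-2/d}$.
\item \textbf{Repairs that also match clipping in $L^2$.} If $k$ as in (ii) satisfies
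$\norm{k-g}_{1,\lambda\lambda}\le\Lambda\delta$ and
$\norm{k-g}_{2,\lambda\lambda}^2\le\Lambda\delta^{3/2}$, then
$N\ge c'(d,\Lambda)\,\delta^{-(d-1)/2}$, where $c'(d,\Lambda)>0$.
\end{enumerate}
\end{theorem}
\noindent See Appendix~\ref{app:lower} for the proof. For this score, $\M g$
satisfies both conditions in (iii) with an absolute constant $\Lambda$.

\begin{corollary}[The number of restart laws]\label{cor:exponent}
For every $r\ge2$ and $\Lambda>1$,
\[
  \frac{\lfloor\sqrt r\rfloor-1}{2}
  \le\liminf_{\delta\downarrow0}\frac{\log M_r(\delta,\Lambda)}{\log(1/\delta)}
  \le\limsup_{\delta\downarrow0}\frac{\log M_r(\delta,\Lambda)}{\log(1/\delta)}
  \le\frac{\sqrt r-1}{2}.
\]
In particular, $M_r(\delta,\Lambda)=\delta^{-(\sqrt r-1)/2+o(1)}$ when $r$ is a
perfect square.
\end{corollary}
\noindent The corollaries are proved in Appendix~\ref{app:cor}.

\section{Consequences for Learned Dynamics}\label{sec:dynamics}

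\subsection{From contrastive risk to low-rank rollouts}

We use two results of \citet{xu2026}. Let $K_0$ have a bounded density $k_0$, and let
$\mu$ be the design law. Let $\widehat a$ be an anchored score trained with strength
$\eps$ and restart density $\nu$, where $\widehat a$ and $\nu$ are bounded above and
below by positive constants. The calibration theorem of that paper states that
$g=(\widehat a-\eps\nu)/(1-\eps)$ satisfies
\begin{equation}\label{eq:calibration}
  \norm{g-k_0}_{L^2(\mu\otimes\lambda)}^2
  \le\frac{\mathcal E(\widehat a)}{(1-\eps)^2c_-},
\end{equation}
where $\mathcal E$ is the excess contrastive risk and $c_->0$ is the calibration
constant. Suppose also that an initial law $\xi$ satisfies
$\xi K_0^j\le C_{\rm cov}\,\mu$ for $0\le j<m$. The transfer theorem states that, for
any Markov kernel $\widehat K$, the $m$-step path laws from $\xi$ satisfy
\begin{equation}\label{eq:transfer}
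  \TV\bigl(P^{(m)}_{K_0},P^{(m)}_{\widehat K}\bigr)
  \le m\sqrt{C_{\rm cov}}\,\norm{e}_{L^2(\mu)},
  \qquad e(x)=\TV\bigl(K_0(x,\cdot),\widehat K(x,\cdot)\bigr).
\end{equation}

\begin{corollary}[Low-rank rollouts]\label{cor:rollout}
In this setting, let $\widehat a$ have rank at most $r-1$, and let
$\alpha>(\sqrt r-1)/2$ and $0<\eta\le1/2$. From $g$ alone one can construct a Markov
kernel $\widehat K$ of rank at most $C(r,\alpha)\,\eta^{-\alpha}$ such that
\[
  \TV\bigl(P^{(m)}_{K_0},P^{(m)}_{\widehat K}\bigr)
  \le m\sqrt{C_{\rm cov}}
  \left\{\frac{\mathcal E(\widehat a)^{1/2}}{(1-\eps)\sqrt{c_-}}+2\eta\right\}.
\]
\end{corollary}

\subsection{Approximately low-rank kernels}

\begin{corollary}[Signed and valid approximation]\label{cor:approx}
Let $r\ge4$ and $0<\delta\le1$. Suppose every row of a transition density $k_0$ is
within $\delta$ in $L^1$ of the corresponding row of a score of rank at most $r$.
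Then, for every $\alpha>(\sqrt r-1)/2$, the same holds with error $3\delta$ for a
transition density of rank at most $C(r,\alpha)\,\delta^{-\alpha}$. Conversely, there
is such a $k_0$ for which error $\Lambda\delta$ requires rank at least
$c(r,\Lambda)\,\delta^{-\lfloor\sqrt r\rfloor/4}$, even if the error is only averaged
over the rows. Here $c(r,\Lambda)>0$.
\end{corollary}

Hence no estimator that returns valid kernels of bounded rank can satisfy an oracle
inequality, with a constant factor and a remainder that vanishes with the sample
size, relative to the signed scores of rank $r$.

\section{Two Extremal Examples}\label{sec:examples}

Both examples arise from de-anchoring a valid kernel that has zeros.

\subsection{A spherical kernel}

Let $\X$ be the unit sphere of $\mathbb R^{r-1}$ with its uniform law. For
$0<t\le1/2$, put
\begin{equation}\label{eq:sphere}
  g(y\mid x)=1+(1+t)\langle x,y\rangle .
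\end{equation}
This is the kernel $1+\langle x,y\rangle$ de-anchored at strength $t/(1+t)$. Each row
dips to $-t$ on a small cap. The caps sweep out the whole sphere, so a single restart
law must fill the full depth everywhere. This example proves
Theorem~\ref{thm:one}(ii).

\subsection{A complex quadratic kernel}

Let $\X=\{(x_0,x')\in\C\times\C^{d-2}:|x_0|\le4,\ |x'|\le1\}$, with normalized
Lebesgue measure. Write $x'\cdot y'=\sum_jx'_jy'_j$. For $0<t\le1$, put
\begin{equation}\label{eq:complex}
  D(x,y)=y_0-x_0-x'\cdot y',\qquad
  g(y\mid x)=\frac{|D(x,y)|^2-t}{\int|D(x,\cdot)|^2\dd\lambda-t}.
\end{equation}
Each row is negative near a complex hyperplane. The hyperplanes form a family of real
dimension $2(d-1)$, and about $t^{-(d-1)}$ of them can be told apart at the relevant
resolution $\sqrt t$. The defect is of order $t^2$. This example proves
Theorem~\ref{thm:lower}.

\section{Conclusion, Limitations, and Outlook}

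Anchoring and Markovization are the two ends of one family of repairs, indexed by the
number of restart laws. One law costs strength $\delta^{2/r}$. The accuracy of
clipping is recovered at $\delta^{-(\sqrt r-1)/2+o(1)}$ laws for square $r$, and the
exponent for any other $r$ is determined to within $1/2$.

The analysis has limits. The constants in Theorem~\ref{thm:many} depend on $r$ and
have not been optimized, so that theorem concerns fixed rank and high accuracy. We
make no claim about running time. We have not determined the optimal strength between
the two ends of the family.

For repairs of arbitrary form, the rank exponent is shown only to lie between
$\lfloor\sqrt r\rfloor/4$ and $(\sqrt r-1)/2$ for $r\ge4$. The two agree at $r=4$. By
Theorem~\ref{thm:lower}(iii), any saving on the score \eqref{eq:complex} must use a
correction that is small in $L^1$ but much larger than that of clipping in $L^2$.
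Such savings do occur for the Walsh system, through the failure of matrix rigidity
\citep{malykhin2022}. Whether they occur here is open.

\appendix
\section{Proofs}

\subsection{Two facts about subspaces of $L^1$}

By Auerbach's lemma, a subspace $V\subset L^1$ of dimension $m$ has a basis
$e_1,\dots,e_m$ with $\norm{e_j}_1=1$ and
$\max_j|c_j|\le\norm{\sum_jc_je_j}_1$ for all coefficients $c_j$. We call this an
\emph{Auerbach basis}. If $m\le r$, the density $\gamma=m^{-1}\sum_j|e_j|$ satisfies
\begin{equation}\label{eq:envelope}
  |f|\le r\norm f_1\,\gamma\qquad(f\in V).
\end{equation}

\begin{lemma}[Factorization off small sets]\label{lem:john}
Let $F$ be an integrable score of rank at most $N$, and let $0<\kappa<1$. There are
sets $A,B$ of measure at least $1-\kappa$ such that
$F\one_{A\times B}=\sum_ja_j\otimes b_j$ with
\[
  \sum_j\norm{a_j}_2\norm{b_j}_2\le2N\kappa^{-2}\norm F_{1,\lambda\lambda}.
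\]
\end{lemma}

\begin{proof}
By John's theorem, the row space has a basis $(b_j)$ with
$\norm{\sum_jc_jb_j}_1\le|c|\le\sqrt N\norm{\sum_jc_jb_j}_1$, where $|c|$ is the
Euclidean norm. Write $F_x=\sum_ja_j(x)b_j$. Then
$\int|a(x)|\dd\lambda\le\sqrt N\norm F_{1,\lambda\lambda}$. For a standard Gaussian
vector $z$,
\[
  \int|b(y)|\dd\lambda=\sqrt{\pi/2}\;\E\Bigl\|\sum_jz_jb_j\Bigr\|_1\le2\sqrt N .
\]
Let $A=\{|a|\le\sqrt N\norm F_{1,\lambda\lambda}/\kappa\}$ and
$B=\{|b|\le2\sqrt N/\kappa\}$, and restrict $a$ and $b$ to these sets. Markov's
inequality and Cauchy--Schwarz give the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

\noindent\textit{\underline{Part (i).}}
We use the theorem of \citet{naszodi2020}. There is a universal $C_0\ge1$ such that,
for every convex body $Q\subset\mathbb R^m$ with centroid $f_0$ and every $0<t<1/2$,
some polytope $P$ with at most $C_0^mt^{-(m-1)/2}$ vertices satisfies
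$(1-t)Q+tf_0\subset P\subset Q$.

Put $t=C_0^2\delta^{2/r}$. If $t\ge1/2$, take $\eps=1\le2t$. Otherwise let $Q$ be the
closed convex hull of the rows of $g$. It is compact and has affine dimension at most
$r-1$. Each of its elements has integral one and negative mass at most $\delta$.
Apply the theorem in the affine hull of $Q$, taking $P=Q$ if $Q$ is a point. The
vertices $f_1,\dots,f_n$ of $P$ satisfy
\[
  n\delta\le C_0^{r-1}\,t^{1-r/2}\,\delta\le t .
\]
Since $(1-t)g_x+tf_0$ is a convex combination of the vertices,
\[
  g_x\ge-e,\qquad e:=\frac{tf_0^++\sum_{i=1}^nf_i^-}{1-t},\qquad 0<\norm e_1\le6t .
\]
Take $\nu=e/\norm e_1$ and $\eps=\norm e_1/(1+\norm e_1)$. The repaired rows are the
images of the $g_x$ under the linear map
$f\mapsto(1-\eps)f+\eps\nu\int f\dd\lambda$, so the rank does not increase. Hence
$C_*=6C_0^2$ works.

\medskip\noindent\textit{\underline{Part (ii).}}
Take \eqref{eq:sphere} with $t=\delta^{2/r}/2$. This score is normalized, has rank at
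most $r$, and is at least $-t$. Each row is negative on a cap whose angular radius
$\varphi<\pi/2$ satisfies $\sin^2\varphi=1-(1+t)^{-2}\le2t$. Such a cap has measure
at most $\frac12\sin^{r-2}\varphi$. For $r=2$ this is immediate, and for $r\ge3$ it
follows on substituting $\sin v=\sin\varphi\sin w$ in
$\int_0^\varphi\sin^{r-3}v\dd v$. The defect is therefore at most
$\frac t2(2t)^{(r-2)/2}=\delta/4$.

A one-law repair of strength $\eps$ has $\eps\nu\ge(1-\eps)g_x^-$ for every $x$.
Taking the supremum over a countable dense set of states gives $\eps\nu\ge(1-\eps)t$
almost everywhere. Thus $\eps\ge t/(1+t)\ge\delta^{2/r}/3$.

Now let $k$ be a transition density of rank at most $N$, and let $F=k-g$. Let $\Pi$
be the uniform probability density on $Z=\{g\le-t/2\}$. By rotation invariance both
marginals of $\Pi$ equal $\lambda$, so $\Pi$ is the kernel of a contraction on
$L^2(\lambda)$. Apply Lemma~\ref{lem:john} with $\kappa=1/4$. Then $A\times B$ has
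$\Pi$-probability at least $1/2$, and $F\ge t/2$ on $Z$. Hence
\[
  \frac t4\le\iint_{A\times B}\Pi F\le32\,(N+r)\norm F_{1,\lambda\lambda}.
  \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:many}}\label{app:many}

Choose $q$ with $(\sqrt r-1)/2<1/(q-1)<\alpha$, and put $s=1/q$. The first inequality
is equivalent to
\begin{equation}\label{eq:q}
  (r-1)\frac{(q-1)^2}{4q}<1 .
\end{equation}
Lemmas~\ref{lem:tilt}--\ref{lem:sample} concern finite matrices. In them,
$\norm\cdot_1$ is the sum of absolute values, and a \emph{rectangle} is a product of
a set of rows and a set of columns. No constant depends on the size of the matrix.

The first two lemmas cover the small entries of a nonnegative matrix. The next three
pass to signed matrices, and the last turns a fractional cover into a short sum.

\begin{lemma}[One random reweighting]\label{lem:tilt}
There is $c=c(r,q)\in(0,1)$ with the following property. Let $h\ge0$ have rank at
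most $r$, total mass one, and positive row sums $p(x)$. Let $\beta$ be a positive
probability vector on the columns. Then there is a random pair of vectors $(a,b)$,
taking finitely many values and with entries in $[1/2,3/2]$, such that
\[
  1-\frac{h}{p\otimes\beta}\le\E[a\otimes b]\le1,
  \qquad
  \E\sum_{x,y}h(x,y)\,a(x)^qb(y)^q\le1-c .
\]
\end{lemma}

\begin{proof}
Fix a small $\omega>0$. In this proof the constants in $O(\omega)$ depend only on $r$
and $q$. By \eqref{eq:envelope}, $h\le r\,p\otimes\gamma$ for a probability vector
$\gamma$. Put
\[
  p'(y)=\sum_xh(x,y)+\omega\beta(y)+\omega\gamma(y),\qquad
  H=\frac h{p\otimes p'} .
\]
Then $H$ has rank $m\le r$, and $0\le H\le r/\omega$, and
$\omega H\le h/(p\otimes\beta)$.

We want a singular value decomposition of $H$ with bounded singular vectors. Take a
basis of the column space of $H$, and choose a set $S$ of $m$ rows on which its
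determinant is largest in absolute value. By Cramer's rule, every $\phi$ in the
column space satisfies $\norm\phi_\infty\le\sum_{x\in S}|\phi(x)|$. Choose a set $S'$
of $m$ columns in the same way for the row space. Put
$\bar p=p+\omega^3\one_S$ and $\bar p'=p'+\omega^3\one_{S'}$, and write
\[
  H=\sum_{i=1}^m\sigma_i\,\phi_i\otimes\psi_i,\qquad \sigma_1\ge\dots\ge\sigma_m>0,
\]
with $(\phi_i)$ orthonormal in $\ell^2(\bar p)$ and $(\psi_i)$ orthonormal in
$\ell^2(\bar p')$. The $\phi_i$ lie in the column space and the $\psi_i$ in the row
space, so their entries are at most $r\omega^{-3/2}$ in absolute value.

Both $\bar p$ and $\bar p'$ have total mass $1+O(\omega)$, and
$\sum(\bar p\otimes\bar p')H\ge\sum h=1$. Testing $H$ on constant vectors gives
$\sigma_1\ge1-O(\omega)$. The difference $\bar p\otimes\bar p'-p\otimes p'$ has mass
$O(\omega^3)$, and $H^2\le r^2/\omega^2$. Therefore
\begin{equation}\label{eq:hs}
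  \sum_i\sigma_i^2=\sum_{x,y}(\bar p\otimes\bar p')H^2\le\sum_{x,y}hH+O(\omega).
\end{equation}
In particular, the $\sigma_i$ are bounded in terms of $r$ and $\omega$.

With independent uniform signs $z_i$, define
\[
  U=\sum_iz_i\sqrt{\sigma_i}\,\phi_i,\qquad V=\sum_iz_i\sqrt{\sigma_i}\,\psi_i,\qquad
  a=1+\sqrt t\,U,\qquad b=1-\sqrt t\,V .
\]
The vectors $U$ and $V$ are bounded in terms of $r$ and $\omega$, so $a$ and $b$ have
entries in $[1/2,3/2]$ for small $t$. We have $\E[a\otimes b]=1-tH$, which proves the
first assertion when $t\le\omega$.

The marginals of $h$ are at most $\bar p$ and $\bar p'$. Hence
$\sum h\,\E U^2\le\sum_i\sigma_i$ and $\sum h\,\E V^2\le\sum_i\sigma_i$. Taylor's
formula and \eqref{eq:hs} give
\begin{align*}
  \E\sum h\,a^qb^q
  &=1+t\Bigl\{\frac{q(q-1)}2\sum h\,(\E U^2+\E V^2)-q^2\sum hH\Bigr\}
     +O_{r,q,\omega}(t^{3/2})\\
  &\le1+tq\Bigl\{\sum_i\Phi(\sigma_i)+O(\omega)\Bigr\}+O_{r,q,\omega}(t^{3/2}),
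\end{align*}
where $\Phi(\sigma)=(q-1)\sigma-q\sigma^2$. The function $\Phi$ is at most
$(q-1)^2/(4q)$, decreases on $[1/2,\infty)$, and has $\Phi(1)=-1$. The last braces
are thus at most $-1+(r-1)(q-1)^2/(4q)+O(\omega)$. By \eqref{eq:q}, this is negative
for a small $\omega=\omega(r,q)$. Now fix a small $t=t(r,q)$.
\end{proof}

\begin{lemma}[Covering the small entries]\label{lem:cover}
There is $C_1=C_1(r,q)$ such that, for $h,p,\beta$ as in Lemma~\ref{lem:tilt}, some
weights $c_R\ge0$ on rectangles satisfy
\[
  \sum_Rc_R\le C_1,\qquad \sum_Rc_R\,h(R)^s\le\frac18,\qquad
  1-C_1\frac h{p\otimes\beta}\le\sum_Rc_R\one_R\le1 .
\]
Here $h(R)$ is the sum of the entries of $h$ in $R$.
\end{lemma}

\begin{proof}
Start from $a_0=1$ and $b_0=1$. Given $(a_j,b_j)$, let
$Z_j=\sum h\,(a_j^q\otimes b_j^q)$ and $h_j=h\,(a_j^q\otimes b_j^q)/Z_j$. The matrix
$h_j$ has rank at most $r$. Apply Lemma~\ref{lem:tilt} to $h_j$ and $\beta$, and
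multiply $a_j$ and $b_j$ entrywise by the resulting vectors. Then
$\E Z_j\le(1-c)^j$, all entries of $a_j$ and $b_j$ lie in $[2^{-j},(3/2)^j]$, and
$\E[a_j\otimes b_j]\le1$.

The row sums $p_j$ of $h_j$ satisfy $h_j(x,y)/p_j(x)\le3^{qj}h(x,y)/p(x)$.
Consequently
\[
  \E[a_{j+1}\otimes b_{j+1}]\ge\E[a_j\otimes b_j]-3^{qj}\frac h{p\otimes\beta}.
\]
Fix $J$ with $(1-c)^{Js}(1+J\log3)^2\le1/8$. For $v,w>0$ let
$R_{v,w}=\{a_J>v\}\times\{b_J>w\}$. For a nonempty rectangle $R$, let $c_R$ be the
expected area of $\{(v,w):R_{v,w}=R\}$. Then $\sum_Rc_R\one_R=\E[a_J\otimes b_J]$ and
$\sum_Rc_R\le(3/2)^{2J}$. This proves the first and third assertions.

By the definition of $Z_J$,
\[
  h(R_{v,w})^s\le\frac{Z_J^s}{\max(v,2^{-J})\max(w,2^{-J})}.
\]
Integration over $(0,(3/2)^J)^2$ and Jensen's inequality give
$\sum_Rc_Rh(R)^s\le(\E Z_J)^s(1+J\log3)^2\le1/8$.
\end{proof}

From now on $f$ is a real matrix of rank at most $r$. Write $W(R)=\sum_R|f|$ and
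$W^-(R)=\sum_Rf^-$.

\begin{lemma}[Refining a nearly nonnegative rectangle]\label{lem:step}
There are positive $\zeta_0,C_2$, depending only on $r$ and $q$, with the following
property. Suppose $0<\zeta\le\zeta_0$, $W(R_0)>0$, and $W^-(R_0)\le\zeta W(R_0)$.
Then some weights $c_R\ge0$ on subrectangles of $R_0$ satisfy
\[
  \sum_Rc_R\le C_2,\qquad \sum_Rc_RW(R)^s\le\tfrac12W(R_0)^s,\qquad
  \sum_Rc_R\one_R\le1,
\]
and $\sum_Rc_R\one_R\ge1-C_2\zeta^{1/r}$ at every negative entry in $R_0$.
\end{lemma}

\begin{proof}
Restrict $f$ to $R_0$, scale it so that $W(R_0)=1$, and discard its zero rows. Call a
row \emph{bad} if $\norm{f_x^-}_1>\sqrt\zeta\norm{f_x}_1$, and \emph{good} otherwise.
The bad rows form a rectangle with $W\le\sqrt\zeta$. Give it weight one.

For $\zeta\le1/16$, a good row has sum $\bar f(x)\in[\norm{f_x}_1/2,\norm{f_x}_1]$.
The rows $f_x/\bar f(x)$ sum to one and have negative mass at most $2\sqrt\zeta$.
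Theorem~\ref{thm:one}(i), whose proof does not use that rows and columns have the same
index set, repairs them with a law $\nu$ and a strength $\eps\le2C_*\zeta^{1/r}$.
Let $\beta$ be the average of $\nu$ and the uniform law, and put
$\xi=8C_*\zeta^{1/r}$. Take $\zeta_0$ so small that $\xi\le1$. Then on the good rows
\[
  h:=f+\xi\,\bar f\otimes\beta\ge0 .
\]
Since $\bar f$ is the sum of the columns of $f$, the rank of $h$ is at most $r$. Its
row sums are $(1+\xi)\bar f$, and its total mass $T$ lies in $(0,2]$.

Apply Lemma~\ref{lem:cover} to $h/T$. At a negative entry of $f$ we have
$h\le\xi\,\bar f\otimes\beta$, so that entry receives weight at least $1-C_1\xi$.
Every rectangle of good rows satisfies $W(R)\le h(R)+\xi$. Including the bad
rectangle, we obtain
\[
  \sum_Rc_RW(R)^s\le\frac{T^s}8+C_1\xi^s+\zeta^{s/2}.
\]
This is at most $1/2$ when $\zeta_0$ is small.
\end{proof}

For $R=A\times B$, let $n_B(x)=\sum_{y\in B}|f(x,y)|$ and define
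\[
  \varphi_R(x,y)=\one_R(x,y)\;n_B(x)\,\max_{x'\in A}\frac{f^-(x',y)}{n_B(x')},
  \qquad \frac00:=0 .
\]
This is a nonnegative matrix of rank at most one, and $\varphi_R\ge f^-$ on $R$.
Multiplying the rows of $f$ by positive numbers multiplies the rows of $\varphi_R$ by
the same numbers.

\begin{lemma}[Finishing a rectangle]\label{lem:grid}
For $0<\epsilon<1$, every rectangle $R$ can be partitioned into at most
$(3r/\epsilon)^r$ rectangles $R_j$ with
$\sum_j\norm{\varphi_{R_j}}_1\le W^-(R)+\epsilon W(R)$.
\end{lemma}

\begin{proof}
Restrict $f$ to $R=A\times B$, and take an Auerbach basis $(e_i)$ of its row space.
The nonzero rows $f_x/n_B(x)$ have all coordinates in $[-1,1]$. Group them by cubes
of side at most $\epsilon/r$, and put the zero rows in any group. Two normalized rows
in one group differ entrywise by at most $(\epsilon/r)\sum_i|e_i|$, which has mass at
most $\epsilon$. For each group $A_j$, row $x$ of $\varphi_{A_j\times B}$ thus has
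mass at most $\norm{f_x^-}_1+\epsilon\,n_B(x)$.
\end{proof}

Put $\vartheta=\theta/20$. Constants may now depend on $\theta$ as well.

\begin{lemma}[A fractional majorant]\label{lem:fractional}
Let $\norm f_1\le1$ and $0<\eta\le1/2$. There are weights $c_R\ge0$ such that
$\sum_Rc_R\one_R\ge1$ at every negative entry of $f$, and
\[
  \sum_Rc_R\le L:=C\eta^{-1/(q-1)}\log^{r^2}(2/\eta),\qquad
  \sum_Rc_R\norm{\varphi_R}_1\le(1+3\vartheta)\norm{f^-}_1+\eta .
\]
\end{lemma}

\begin{proof}
Put
\[
  J=\lceil\log_2(8/\eta)\rceil,\qquad \tau=(\eta/16)^{1/(1-s)},\qquad
  \zeta=\min\Bigl\{\zeta_0,\Bigl(\frac{\vartheta}{C_2J}\Bigr)^r\Bigr\}.
\]
Build a tree of weighted rectangles whose root is the whole matrix, with weight one.
A node $R$ is a leaf if
\[
  \text{(a) } W(R)\le\tau,\qquad \text{(b) its depth is }J,\qquad\text{or}\qquad
  \text{(c) } W^-(R)>\zeta W(R).
\]
Otherwise its children are given by Lemma~\ref{lem:step}, with their weights
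multiplied by that of the parent. The leaves cover every entry with total weight at
most one. They cover every negative entry with total weight at least
$(1-\vartheta/J)^J\ge1-\vartheta$.

The sum of $c_RW(R)^s$ over the nodes at depth $j$ is at most $2^{-j}$, so over the
whole tree it is at most $2$. Internal nodes have $W>\tau$, and hence total weight at
most $2\tau^{-s}$. The leaves therefore have total weight at most
$1+2C_2\tau^{-s}$. This is $O(\eta^{-1/(q-1)})$, because $s/(1-s)=1/(q-1)$.

The sum of $c_RW^-(R)$ over the leaves is at most $\norm{f^-}_1$. The sum of
$c_RW(R)$ is at most $2\tau^{1-s}=\eta/8$ over leaves of type (a), at most
$2^{-J}\le\eta/8$ over type (b), and at most $\norm{f^-}_1/\zeta$ over type (c).

Partition each leaf by Lemma~\ref{lem:grid} with $\epsilon=\vartheta\zeta$, and give
each piece the weight of its leaf. This multiplies the total weight by $O(J^{r^2})$
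and yields
\[
  \sum_Rc_R\norm{\varphi_R}_1\le(1+\vartheta)\norm{f^-}_1+\eta/4 .
\]
Finally divide all weights by $1-\vartheta$.
\end{proof}

\begin{lemma}[A short majorant, valid in every row]\label{lem:sample}
Suppose $f$ has $n$ entries and $\norm{f_x}_1\le1$ for every row. Let
$0<\eta\le1/2$. Then some sum $u$ of at most $CL\log(8n)$ nonnegative rank-one
matrices satisfies $u\ge f^-$ and
$\norm{u_x}_1\le(1+\theta)\norm{f_x^-}_1+2\eta$ for every row.
\end{lemma}

\begin{proof}
Put $\ell_x=(1+3\vartheta)\norm{f_x^-}_1+\eta$. The weight vectors with total at most
$L$ that cover every negative entry with weight at least one form a compact convex
set. Let $\mu$ be a positive probability vector on the rows.
Lemma~\ref{lem:fractional}, applied to $\mu(x)f(x,y)$, gives an element of this set
with
\[
  \sum_x\mu(x)\Bigl\{\sum_Rc_R\norm{\varphi_R(x,\cdot)}_1-\ell_x\Bigr\}\le0 .
\]
By compactness the same holds for every probability vector $\mu$. The minimax theorem
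then gives one element with $\sum_Rc_R\norm{\varphi_R(x,\cdot)}_1\le\ell_x$ for all
$x$.

Obtain $\varphi_R'$ from $\varphi_R$ by setting row $x$ to zero whenever its mass
exceeds $\ell_x/\vartheta$. This is still a nonnegative matrix of rank at most one.
For each $x$, the affected rectangles have total weight at most $\vartheta$. Hence,
at each negative entry, the rectangles with $\varphi_R'(x,y)\ge f^-(x,y)$ have total
weight at least $1-\vartheta$.

Let $T=3\vartheta^{-3}\log(8n)$, and draw independent Poisson variables $N_R$ with
means $Tc_R$. Consider the following bad events.
\begin{itemize}[leftmargin=2em]
\item For a given negative entry, the sum of $N_R$ over the rectangles just described
is less than $(1-2\vartheta)T$. By Chernoff's bound this has probability at most
$e^{-\vartheta^2T/2}$.
\item For a given row, $\sum_RN_R\norm{\varphi_R'(x,\cdot)}_1>(1+\vartheta)T\ell_x$.
This compound Poisson sum has mean at most $T\ell_x$ and jumps at most
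$\ell_x/\vartheta$, so the probability is at most $e^{-\vartheta^3T/3}$.
\item $\sum_RN_R>2TL$. By Markov's inequality this has probability at most $1/2$.
\end{itemize}
The probabilities add up to at most $3/4$. On an outcome that avoids all of them,
take $u=\sum_RN_R\varphi_R'/\{(1-2\vartheta)T\}$. Then $u\ge f^-$, and
\[
  \norm{u_x}_1\le\frac{1+\vartheta}{1-2\vartheta}\,\ell_x
  \le(1+\theta)\norm{f_x^-}_1+2\eta . \qedhere
\]
\end{proof}

\noindent We can now prove the theorem.

\medskip\noindent\textit{\underline{Part (i).}}
We may assume that $g\ne0$. Put $u_x=0$ on zero rows. By scaling the other rows, we
may assume $\norm{g_x}_1=1$. Let $(e_j)$ be an Auerbach basis of the row space, and
put $S=\sum_j|e_j|$, so that $\norm S_1\le r$. Then
\[
  g(y\mid x)=\langle\phi(x),\psi(y)\rangle\,S(y),
\]
where $\psi_j=e_j/S$ on $\{S>0\}$ and $\psi_j=0$ elsewhere. The maps $\phi$ and
$\psi$ are measurable, and their coordinates lie in $[-1,1]$.

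Round every coordinate toward zero to a multiple of $\kappa=\eta/(2r^2)$, obtaining
$\bar\phi$ and $\bar\psi$. The score $\bar g=\langle\bar\phi,\bar\psi\rangle S$
satisfies $|g_x-\bar g_x|\le2r\kappa S$, and $\norm{2r\kappa S}_1\le\eta$. Form the
matrix
\[
  f(v,w)=\langle v,w\rangle\int_{\{\bar\psi=w\}}S\dd\lambda,
\]
indexed by the values $v$ of $\bar\phi$ and $w$ of $\bar\psi$. It has rank at most
$r$ and at most $(3/\kappa)^{2r}$ entries. Row $\bar\phi(x)$ has the same total
variation and the same negative mass as $\bar g_x$. In particular, its norm is at
most $2$.

Apply Lemma~\ref{lem:sample} to $f/2$ and double the result. Spread the entry in
column $w$ over $\{\bar\psi=w\}$ in proportion to $S$, dropping cells on which $S$
has integral zero. This gives a majorant of $\bar g^-$. Adding the single term
$2r\kappa S$ gives a majorant $u$ of $g^-$ with
\[
  \norm{u_x}_1\le(1+\theta)\bigl(\norm{g_x^-}_1+\eta\bigr)+4\eta+\eta
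  \le(1+\theta)\norm{g_x^-}_1+7\eta .
\]
The number of terms is $O(\eta^{-1/(q-1)}\log^{r^2+1}(2/\eta))=O(\eta^{-\alpha})$.
Replace $\eta$ by $\eta/7$, and normalize the $y$-factors to be densities.

\medskip\noindent\textit{\underline{Part (ii).}}
The rows of $\widehat k$ are densities in the span of the $g_x$ and the $\nu_i$. If
$\norm{g_x-k}_1\ge1$, the inequality is trivial. Otherwise $\norm{g_x}_1\le2$. Write
$v=g_x+u_x=g_x^++(u_x-g_x^-)\ge0$. Since $k\ge0$, we have
$\norm{g_x^+-k}_1+\norm{g_x^-}_1=\norm{g_x-k}_1$. As $\theta\le1$, part (i) gives
\[
  \norm{v-k}_1\le\norm{g_x^+-k}_1+\norm{g_x^-}_1+2\eta=\norm{g_x-k}_1+2\eta .
\]
Finally, $\norm{\widehat k_x-v}_1=|1-\int v\dd\lambda|\le\norm{v-k}_1$, also when
$v=0$. The triangle inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take \eqref{eq:complex} with $t=\sqrt\delta$. Constants in this subsection depend
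only on $d$, unless stated otherwise.

As a function of $y$, the quantity $|D(x,y)|^2-t$ is a Hermitian form in
$(y_0,1,y')\in\C^d$. Such forms make up a real space of dimension $d^2$, so $g$ has
rank at most $d^2$. The coordinate $y_0$ is uniform on a disc of radius $4$ and is
independent of $y'$. Hence
\[
  8\le\int|D(x,\cdot)|^2\dd\lambda\le33,\qquad
  \int\bigl(t-|D(x,\cdot)|^2\bigr)_+\dd\lambda\le\frac{t^2}{32}.
\]
It follows that $g\in\G_{d^2}(\delta)$. It also follows that $g\le-t'$ on
$Z=\{|D|^2\le t/2\}$, where $t'=t/66$.

Every section of $Z$, in either variable, has measure at most $t/32$. The section at
$x$ has exactly this measure when $|x_0|\le2$. Therefore
$(\lambda\otimes\lambda)(Z)\ge t/128$, and the uniform probability density $\Pi$ on
$Z$ has marginals at most $4\lambda$.

\begin{lemma}[Test inequality]\label{lem:test}
If $F=\sum_ja_j\otimes b_j$ with $\sum_j\norm{a_j}_2\norm{b_j}_2\le\Sigma<\infty$,
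then for every $\rho>0$,
\[
  \iint\Pi F\le C\rho^{-1}\norm F_{1,\lambda\lambda}+C\rho^{(d-2)/2}\,\Sigma .
\]
\end{lemma}

\begin{proof}
Let $\chi_0$ be the uniform Lebesgue probability density on
$\{z\in\C:|z|^2\le t/2\}$. Then $\Pi=c_t\chi_0(D)$ with $c_t\le64\pi$. Fix a real,
even Schwartz function $\Psi$ on $\C$ with $0\le\widehat\Psi\le1$ and
$\widehat\Psi=1$ on the unit disc. Put $\Psi_\rho(z)=\rho^{-1}\Psi(z/\sqrt\rho)$ and
$\chi=\chi_0-\chi_0*\Psi_\rho$. Since $\norm{\chi_0*\Psi_\rho}_\infty\le C/\rho$, it
suffices to show that the operator
\[
  Tb(x)=\int\chi(D(x,y))\,b(y)\dd y
\]
has norm at most $\rho^{(d-2)/2}$ on $L^2(\C^{d-1})$. Taking the Fourier transform in
the zeroth coordinate gives
\[
  \widehat{Tb}(\xi,x')=\widehat\chi(-\xi)\int
  e^{2\pi i\operatorname{Re}(\bar\xi\,x'\cdot y')}\,\widehat b(\xi,y')\dd y' .
\]
The integral is an inverse Fourier transform on $\mathbb R^{2(d-2)}$, evaluated at
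$\xi\overline{x'}$. By Plancherel's theorem, its $L^2$ norm in $x'$ is
$|\xi|^{-(d-2)}$ times that of $\widehat b(\xi,\cdot)$. Finally
$|\widehat\chi|\le1$, and $\widehat\chi$ vanishes for $|\xi|\le\rho^{-1/2}$.
\end{proof}

\noindent\textit{\underline{Part (i).}}
We may assume that the strength $\eps$ is at most $1/2$. Dividing the repair by
$1-\eps(x)$ gives nonnegative functions $a_i,b_i$ with
\[
  \sum_{i=1}^Ma_i\otimes b_i\ge g^-,\qquad
  \sum_{i=1}^M\norm{a_i}_1\norm{b_i}_1\le2\eps .
\]
We truncate each product near the level $t'$. For $j\in\mathbb Z$, put
\[
  a_{ij}=a_i\one\{2^j\le a_i<2^{j+1}\},\qquad b_{ij}=\min(b_i,t'2^{-j}),\qquad
  F=\sum_{i,j}a_{ij}\otimes b_{ij}.
\]
Then $\min(a_i\otimes b_i,t')\le\sum_ja_{ij}\otimes b_{ij}\le a_i\otimes b_i$. Hence
$F\ge t'$ on $Z$, and $\norm F_{1,\lambda\lambda}\le2\eps$.

We have $\norm{a_{ij}}_2^2\le2^{j+1}\norm{a_{ij}}_1$. Splitting the following sum at
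$2^j=t'/b_i$ shows that $\sum_j2^jb_{ij}^2\le4t'b_i$ pointwise. Cauchy--Schwarz, first
in $j$ and then in $i$, gives
\[
  \sum_{i,j}\norm{a_{ij}}_2\norm{b_{ij}}_2
  \le\sum_i\sqrt{8t'\norm{a_i}_1\norm{b_i}_1}\le4\sqrt{t'M\eps}.
\]
By Lemma~\ref{lem:test},
\[
  t'\le2C\eps/\rho+4C\rho^{(d-2)/2}\sqrt{t'M\eps}.
\]
With $\rho=4C\eps/t'$, this becomes $1\le C'\rho^{(d-1)/2}\sqrt M$. Therefore
$\eps\ge c\,tM^{-1/(d-1)}$.

\medskip\noindent\textit{\underline{Part (ii).}}
The score $F=k-g$ has rank at most $N'=(1+d^2)N$ and is at least $t'$ on $Z$. Apply
Lemma~\ref{lem:john} with $\kappa=1/16$, so that $A\times B$ has $\Pi$-probability at
least $1/2$. Lemma~\ref{lem:test}, applied to $F\one_{A\times B}$, gives
\[
  t'/2\le C\bigl(\rho^{-1}+N\rho^{(d-2)/2}\bigr)\norm F_{1,\lambda\lambda}.
\]
Take $\rho=N^{-2/d}$.

\medskip\noindent\textit{\underline{Part (iii).}}
The singular value decomposition of $F=k-g$ gives
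$\Sigma\le\sqrt{N'}\norm F_{2,\lambda\lambda}$. By Lemma~\ref{lem:test},
\[
  t'\le C\Lambda t^2/\rho+C\rho^{(d-2)/2}\sqrt{N'\Lambda t^3}.
\]
Take $\rho=2C\Lambda t^2/t'$, which is a constant multiple of $t$. Then
$1\le C(d,\Lambda)\,t^{(d-1)/2}\sqrt N$, as required.

To check the remark after the theorem, write
$\M g_x-g_x=(g_x^--\delta_xg_x)/(1+\delta_x)$. Here $g$ is bounded by an absolute
constant, $\delta_x\le\delta$, and $\norm{g_x^-}_2^2\le t\delta$. \qed

\subsection{Proofs of the corollaries}\label{app:cor}

\noindent\textit{\underline{Corollary~\ref{cor:exponent}.}}
Apply Theorem~\ref{thm:many} with $\theta=\min\{1,(\Lambda-1)/2\}$ and
$\eta=\theta\delta/3$. For $g\in\G_r(\delta)$, the resulting $\widehat k$ is an
$M$-law repair with
\[
  \eps(x)\le\norm{u_x}_1\le(1+\theta)\delta+\eta(1+2\delta)\le\Lambda\delta .
\]
This gives the upper bound. The lower bound is trivial for $r<4$. Otherwise it
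follows from Theorem~\ref{thm:lower}(i) with $d=\lfloor\sqrt r\rfloor$.

\medskip\noindent\textit{\underline{Corollary~\ref{cor:rollout}.}}
The de-anchored score $g$ has rank at most $r$. Theorem~\ref{thm:many}(ii) gives
\[
  e(x)\le\norm{g_x-k_0(\cdot\mid x)}_1+2\eta\le\norm{g_x-k_0(\cdot\mid x)}_2+2\eta .
\]
Take $L^2(\mu)$ norms, and use \eqref{eq:calibration} and \eqref{eq:transfer}.

\medskip\noindent\textit{\underline{Corollary~\ref{cor:approx}.}}
The first statement is Theorem~\ref{thm:many}(ii) with $\eta=\delta/4$. For the
second, let $g\in\G_{d^2}(\delta/2)$ be the score of Theorem~\ref{thm:lower} with
$d=\lfloor\sqrt r\rfloor$, and put $k_0=\M g$. Every row of $k_0$ is within $\delta$
of the corresponding row of $g$. A transition density of rank $N$ within
$\Lambda\delta$ of $k_0$ is within $(\Lambda+1)\delta$ of $g$.
Theorem~\ref{thm:lower}(ii) then gives $N\ge c(r,\Lambda)\,\delta^{-d/4}$. \qed

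\end{document}
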